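# Which Theories can be Tested? Strong Soundness and Learnability in Forecast Testing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When can a test certify that a forecaster's probabilities are right? Chung, Lui and Pass (ITCS 2013) called a forecast test *strongly sound* if passing it implies that the forecasts are close to Nature's true probabilities, and they showed that this cannot be achieved in general. We characterize when it can be achieved, for binary outcomes, in two settings.

In the first, each day's probability is a fixed function, or *law*, of a public $d$-bit state that may evolve arbitrarily. For every class of laws, we prove that efficient, complete and strongly sound tests using polynomially many days exist at every accuracy if and only if the class is efficiently learnable from independent examples. Our test needs only one trajectory and assumes no independence, stationarity or mixing.

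In the second, Nature is any small circuit with hidden memory, and tests and forecasters are non-uniform. We prove that if polynomial-size tests can merely tell fair coins from all small deterministic Natures, then an ignorant polynomial-size forecaster is accurate on every small probabilistic Nature. So for this class, strongly sound testing and ignorant forecasting are equivalent.

Both equivalences are unconditional. Assuming one-way functions, we also give a restricted class with an efficient test that is complete, strongly sound, and sound against efficient ignorant forecasters.

**Keywords:** Forecast testing; strong soundness; probabilistic concepts; pseudoentropy

## 1. INTRODUCTION

A forecaster announces a probability of rain every morning for several years. Each probability concerns a day that happens only once. What can an examiner conclude from the record?

Any reasonable examination must accept the truth.

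**Definition 1 (Completeness (Informal)).** *A test is* complete *if a forecaster who reports Nature's true probabilities passes with high probability.*

Sandroni [San03] proved that this requirement alone allows some ignorant forecaster, a "charlatan", to pass on every sequence of outcomes. Fortnow and Vohra [FV09] showed that the charlatan may have to solve intractable problems. Chung, Lui and Pass [CLP13] showed that an efficient charlatan exists when Nature is a uniform algorithm with public state and a known polynomial time bound.

These results ask whether a charlatan can be made to fail. Someone who intends to rely on the forecasts needs to know that they are correct. Chung, Lui and Pass proposed this as the ideal requirement, by analogy with proofs of knowledge.

**Definition 2 (Strong soundness (Informal)).** *A test is* strongly sound *for a class of Natures if, for each Nature in the class, it is unlikely to accept forecasts that are far from the true probabilities on average.*

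They showed that strong soundness fails in general. A forecaster who describes a coin must pass when Nature is that coin, and therefore also passes when Nature is a deterministic process that imitates it. For a positive result, they turned to Natures that supply segments of pairwise independent trials. That test certifies the mean of each segment; Section 2.1 explains why it cannot certify the daily conditional probabilities.

This leaves open which classes of Natures have efficient, complete and strongly sound tests, and whether any independence has to be assumed.

### 1.1 Natures that Obey a Law

A scientific law gives the probability of an outcome under stated conditions, and leaves open which conditions will arise. Accordingly, we let Nature publish a state $x_i\in\{0,1\}^d$ on day $i$. Nature *obeys the law* $f$ if the outcome is then 1 with probability $f(x_i)$. The states may depend on the whole past in any way. A class of laws is *efficiently learnable* if each member can be approximated in polynomial time from independent examples, under every distribution of states. This is the model of Kearns and Schapire [KS94].

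**Theorem 1 (Informally stated).** *For every class $\mathcal F$ of laws, the following are equivalent. Here tests must reach any given accuracy $\delta$ in $\mathrm{poly}(d,1/\delta)$ days.*

1. *There is an efficient test that is complete for constant laws and strongly sound for $\mathcal F$, when the days are independent and identically distributed and the forecasts are constant.*
2. *$\mathcal F$ is efficiently learnable.*
3. *There is an efficient test that is complete for all Natures and strongly sound, against all forecasters, for all Natures that obey a law in $\mathcal F$.*

So, up to polynomial factors, assuming independence gains nothing. Every efficient learning algorithm yields a test. Examples include halfspaces with random classification noise [BFKV98], and laws $u(\langle w,x\rangle)$ with an unknown nondecreasing 1-Lipschitz function $u$ and polynomially bounded $w$ [KS09]. Every hardness result for learning rules out a test. For example, Boolean formulas have none if inverting RSA is hard [KV94].

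**Earlier work.** Vadhan [Vad17] proved that learning a Boolean class is equivalent to telling its labels from random labels on inputs fixed in advance. Kothari and Livni [KL18] proved an agnostic analogue for independent examples. Our implication from 1 to 2 follows their use of Yao's hybrid argument [Yao82], combined with boosting on level sets as in [HKRR18, GHK+23]. The main new step is from 2 to 3, where the law is probabilistic and the states depend on earlier outcomes.

**Our approach.** The test trains the learner on a few random days and uses the result to bet against the forecaster. Completeness follows from a sample compression argument [LW86].

The difficulty is soundness. Later states may encode the noise in earlier outcomes, so the sampled days are not distributed as the learner expects. We prove a transfer lemma: on almost every trajectory, the learner behaves on a small random subsample nearly as well as it would on freshly drawn outcomes. Subsampling has been used against other forms of adaptivity by Blanc [Bla23] and by Blanc and Valiant [BV24].

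### 1.2 Natures with Hidden State

We next remove the public states, so the test sees only forecasts and outcomes. An *$s$-machine* is a circuit of size $s$ that tosses coins, updates a hidden memory and emits one outcome per day.

The impossibility theorem of [CLP13] does not cover these Natures. It uses either a description as long as the experiment or a Nature with more running time than the test. We allow the number of days and the size of the test to be any polynomials in $s$.

**Theorem 2 (Informally stated).** *For non-uniform polynomial-size tests and forecasters, and polynomially many days, the following are equivalent.*

1. *Some test tells fair coins from every deterministic $s$-machine.*
2. *Some ignorant forecaster is accurate, on average over the days, on every $s$-machine.*
3. *Some test is complete for all Natures and strongly sound for all $s$-machines.*

For this class, then, the deterministic imitation of a coin found in [CLP13] is the only obstacle to strong soundness. The theorem is also an incompleteness theorem: if tests can certify an expert's forecasts, then accurate forecasts can be produced without the expert. All three statements hold if $\mathsf{NP}\subseteq\mathsf{P/poly}$. All three fail if one-way functions secure against circuits exist.

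**Earlier work.** Statement 1 is a natural property in the sense of Razborov and Rudich [RR97], for streams in place of truth tables. Natural properties are known to give learning *with membership queries* [CIKK16], whereas a forecaster only watches one sequence.

Impagliazzo and Levin [IL90] obtain prediction on average over samplable sources when one-way functions do not exist. Hirahara and Nanashima [HN25] obtain worst-case prediction when time-bounded Kolmogorov complexity is easy to approximate. Their algorithm is uniform and allows sources with large memory. Ours has neither feature, but its hypothesis is necessary as well as sufficient. Cavalar et al. [CGG+25] use one-way functions to characterize the verification of a known distribution against uniform samplers. Their soundness condition concerns marginal distributions, while ours concerns the conditional probabilities along the observed path.

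**Our approach.** If no small forecaster is accurate, the minimax theorem gives a prior on machines under which the outcomes appear to have more entropy than they really do. We convert this excess into a pseudorandom stream, using the pseudoentropy methods of [HILL99, HRV13, VZ12]. A related use of minimax appears in [OS17].

The prior need not be samplable, so we cannot lengthen the stream in the usual way, by generating new keys from its output. Instead we build a small-memory device that slightly lengthens a long stream while using a fixed number of samples from the prior. It recycles the machines' unused randomness, in the spirit of [IZ89]. A short cascade of these devices is a small deterministic machine that imitates a coin.

### 1.3 Tests that are Both Sound and Strongly Sound

The test of Theorem 1 learns with hindsight, which a forecaster does not have. Blum [Blu94] used this difference to separate batch learning from online learning. A variant of his construction shows that, for restricted classes, strong soundness need not make the expert redundant.

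**Theorem 3 (Informally stated).** *If one-way functions exist, some class of efficient Natures with public state has an efficient test that is complete for all Natures, is strongly sound for the class, and rejects every efficient ignorant forecaster on almost all of the class.*

### 1.4 Outline of Our Results

Section 2 gives the model. Sections 3 and 4 prove the two directions of Theorem 1. Section 5 proves Theorem 2, and Section 6 proves Theorem 3.

## 2. PRELIMINARIES AND DEFINITIONS

Entropies and $\log$ are in base 2. We write $\mathrm{Ber}(c)$ for a bit with mean $c$, and set $\mathrm{sgn}(0)=1$.

The experiment lasts $n$ days. On day $i$, Nature publishes a state $x_i\in\{0,1\}^d$, the forecaster announces $p_i\in[0,1]$, and Nature publishes an outcome $o_i\in\{0,1\}$. We allow $d=0$.

A *Nature* is any random process that produces states and outcomes without seeing the forecasts. A *forecaster* sees what has been published and has its own coins. A *test* receives all states, forecasts and outcomes at the end, tosses its own coins, and accepts or rejects. Put
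$$q_i=\Pr[o_i=1\mid x_{\le i},o_{<i}],\qquad \mathrm{dist}=\frac1n\sum_{i=1}^n|p_i-q_i|.$$
The $\ell_1$ distance of [CLP13] equals $2\cdot\mathrm{dist}$.

Forecasts are rationals of polynomial length. The *canonical forecaster* reports $q_i$, rounded to within $1/n$ if necessary. All our tests tolerate this rounding.

A *law* is a function $f:\{0,1\}^d\to[0,1]$, and a Nature *obeys* $f$ if $q_i=f(x_i)$ always. A Nature is *i.i.d.* if the pairs $(x_i,o_i)$ are independent and identically distributed. A *coin Nature* is an i.i.d. Nature that obeys a constant law.

**Definition 3 (Learner).** *An $(m,\eta)$-learner for a class $\mathcal F$ is a randomized algorithm that maps any $m$ examples to a circuit $h:\{0,1\}^d\to[0,1]$, with the following guarantee. For every $f\in\mathcal F$ and every distribution $D$, given $m$ independent examples $x\sim D$, $y\sim\mathrm{Ber}(f(x))$, it achieves $\mathbb E_D|h-f|\le\eta$ with probability at least $9/10$.*

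*A family $\{\mathcal F_d\}$ is* efficiently learnable *if one algorithm does this for all $d$ and $\eta$ in time $\mathrm{poly}(d,1/\eta)$.*

### 2.1 Definitions of Completeness and Soundness

The next two definitions are from [CLP13].

**Definition 4 (Completeness).** *A test has* completeness error $\alpha$ *for a class of Natures if, for each Nature in the class, it rejects the canonical forecaster with probability at most $\alpha$.*

**Definition 5 (Soundness and strong soundness).** *A test is $(\beta,\delta)$-strongly sound for a class if $\Pr[\text{accept and }\mathrm{dist}>\delta]\le\beta$ for every Nature in the class and every forecaster.*

*It is* computationally sound *for a class if each efficient forecaster passes with negligible probability on all but a negligible fraction of the class.*

**A remark on $k$-segment Natures.** Pairwise independence within segments does not suffice for Definition 5. Let $\ell=\lceil\log(k+1)\rceil$. In each segment of $k$ days, let Nature emit $\ell$ fair bits $r$, followed by the bits $\langle a_j,r\rangle\oplus b_j$. Here the $a_j$ are distinct vectors of weight at least two, and the $b_j$ are advice bits chosen separately for each segment.

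This is a $k$-segment Nature, as is the fair coin. For random advice, its outcomes are uniform. So for some advice, any test that is complete for $k$-segment Natures accepts the constant forecast $1/2$ with high probability, although $\mathrm{dist}=(1-\ell/k)/2$. Theorem 9 of [CLP13] should therefore be read as comparing the first forecast of each segment with that segment's mean.

### 2.2 Betting Against a Forecaster

Our tests are betting tests in the sense of [SV01]. A *rival* is a sequence $h=(h_1,\dots,h_n)$ in which $h_i\in[0,1]$ is a fixed function of $(x_{\le i},o_{<i})$. Define
$$\mathrm{gain}(h)=\frac1n\sum_i\mathrm{sgn}(h_i-p_i)(o_i-p_i),\qquad \mathrm{err}(h)=\frac1n\sum_i|h_i-q_i|.$$

**Lemma 1.** *For every Nature, forecaster and rival, except with probability $2e^{-2\epsilon^2n}$,*
$$\mathrm{dist}-2\,\mathrm{err}(h)-\epsilon\ \le\ \mathrm{gain}(h)\ \le\ \mathrm{dist}+\epsilon.$$

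*Proof.* The terms $\mathrm{sgn}(h_i-p_i)(o_i-q_i)$ are martingale differences, each with conditional range of length one. By the Azuma–Hoeffding inequality, their average lies in $[-\epsilon,\epsilon]$ except with the stated probability. It remains to note that
$$|q_i-p_i|-2|h_i-q_i|\ \le\ \mathrm{sgn}(h_i-p_i)(q_i-p_i)\ \le\ |q_i-p_i|.$$
The left inequality holds because, when the middle term is negative, $p_i$ lies between $h_i$ and $q_i$. ∎

## 3. FEASIBILITY OF STRONG SOUNDNESS FOR LEARNABLE LAWS

In this section we turn any learner into a test. The test also accepts forecasters who know Nature only approximately.

**Theorem 4.** *Let $L$ be an $(m,\eta)$-learner for $\mathcal F$ that runs in time $\tau$. Let $\epsilon\in(0,1)$, let $\lambda$ be a positive integer, put $M=m+\lceil2/\epsilon^2\rceil$, and suppose*
$$n\ \ge\ 10M\big(M(d+1)+\lambda\big).$$
*There is a test running in time $\mathrm{poly}(n,\tau)$ with the following properties.*

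- *For every Nature and every forecaster, $\Pr[\text{reject and }\mathrm{dist}\le\epsilon]\le e^{-\lambda}$.*
- *It is $(3e^{-\lambda},\,2\eta+7\epsilon)$-strongly sound for the Natures that obey a law in $\mathcal F$.*

**The test.** Repeat the following $\lambda$ times independently, and accept if no repetition rejects.

1. Choose $m$ days uniformly at random, with replacement.
2. Run $L$ on their states and outcomes to obtain a circuit $h$.
3. Reject if the rival $h_i=h(x_i)$ has gain greater than $2\epsilon$.

For the analysis, fix a law $f$. Given a trajectory $(x_i,o_i)_{i\le n}$, define two random samples. The *real sample* $\omega$ consists of the pairs $(x_i,o_i)$ on $M$ independent uniformly random days. The *ideal sample* $\omega^*$ is drawn in the same way, except that each chosen state $x$ gets a fresh label from $\mathrm{Ber}(f(x))$.

Once the trajectory is fixed, these two distributions can be far apart. The next lemma compares them on any one function chosen in advance.

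**Lemma 2 (Transfer).** *Let Nature obey $f$, and let $\psi$ be a fixed positive function of $M$ examples. With probability at least $1-e^{-\lambda}$ over the trajectory,*
$$\mathbb E_\omega[\ln\psi(\omega)]\ \le\ \ln\mathbb E_{\omega^*}[\psi(\omega^*)]+\frac{M(M(d+1)+\lambda)}{n}.$$

*Proof.* Write a sample as states $u_1,\dots,u_M$ and labels $y_1,\dots,y_M$. Let $\psi_j(u_1,\dots,u_M,y_1,\dots,y_j)$ be the expectation of $\psi$ when the labels $y_k$ with $k>j$ are drawn independently from $\mathrm{Ber}(f(u_k))$. In particular $\psi_M=\psi$.

Fix $j\ge1$, and fix a value $w$ for the states $(u_k)_{k\ne j}$ and the labels $(y_k)_{k<j}$. Then $\psi_j/\psi_{j-1}$ is a function $r_{j,w}(u_j,y_j)$. For every $u$ it satisfies
$$\mathbb E_{y\sim\mathrm{Ber}(f(u))}[r_{j,w}(u,y)]=1.$$
Since Nature obeys $f$, the product $\prod_{i=1}^n r_{j,w}(x_i,o_i)$ has expectation 1, however the states are chosen.

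There are at most $2^{M(d+1)}$ pairs $(j,w)$. By Markov's inequality and a union bound, with probability at least $1-e^{-\lambda}$,
$$\frac1n\sum_{i=1}^n\ln r_{j,w}(x_i,o_i)\ \le\ \frac{M(d+1)+\lambda}{n}\qquad\text{for all }j,w.\tag{1}$$

Fix a trajectory satisfying (1). The $j$th example of $\omega$ comes from a uniformly random day, independently of the other examples. Hence $\mathbb E_\omega[\ln\psi_j-\ln\psi_{j-1}]$ is at most the right side of (1).

Sum this over $j$. The function $\psi_0$ depends only on the states, which have the same distribution in both samples. So Jensen's inequality gives $\mathbb E_\omega[\ln\psi_0]\le\ln\mathbb E_\omega[\psi_0]=\ln\mathbb E_{\omega^*}[\psi]$, and the lemma follows. ∎

**Lemma 3.** *Let Nature obey $f\in\mathcal F$. With probability at least $1-e^{-\lambda}$, the trajectory is such that one repetition of the test produces $h$ with $\mathrm{err}(h)\le\eta+2\epsilon$ with probability at least $2/3$.*

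*Proof.* The quantity $\mathrm{err}(h)$ depends on the whole trajectory, so we first replace it by a function of $M$ examples. Run $L$ on the first $m$ examples. Let $\phi$ be the probability, over the coins of $L$, that the average of $|h-f|$ on the remaining $M-m$ states exceeds $\eta+\epsilon$. The function $\phi$ does not depend on the trajectory.

For any trajectory, $\omega^*$ is a valid input for $L$, where $D$ is the empirical distribution of the states. Moreover $\mathbb E_D|h-f|=\mathrm{err}(h)$. The guarantee of $L$ and Hoeffding's inequality give
$$\mathbb E[\phi(\omega^*)]\le0.1+e^{-4}<0.12.$$

Apply Lemma 2 to $\psi=e^\phi$, and use $e^\phi\le1+(e-1)\phi$. With probability at least $1-e^{-\lambda}$,
$$\mathbb E[\phi(\omega)]\le0.12(e-1)+0.1<0.31.$$

In $\omega$, the last $M-m$ states are independent draws from $D$, and are independent of $h$. If $\mathrm{err}(h)>\eta+2\epsilon$, their average error exceeds $\eta+\epsilon$ with probability at least $1-e^{-4}>0.98$. Therefore $\Pr[\mathrm{err}(h)>\eta+2\epsilon]\le0.31/0.98<1/3$. ∎

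*Proof of Theorem 4.* Condition on the coins of the $\lambda$ runs of $L$, which are independent of the experiment. As the input ranges over all lists of $m$ examples, these runs can produce at most $\lambda2^{m(d+1)}$ circuits. Each is a fixed rival. So the conclusion of Lemma 1 holds for all of them at once, except with probability
$$2\lambda\,2^{m(d+1)}e^{-2\epsilon^2n}\le e^{-\lambda}.$$
Here we used $2\epsilon^2n\ge40(M(d+1)+\lambda)$. When that conclusion holds and $\mathrm{dist}\le\epsilon$, every gain is at most $2\epsilon$ and the test accepts. This proves the first property.

Now let Nature obey a law in $\mathcal F$. By Lemma 3, except with probability $e^{-\lambda}+3^{-\lambda}$, some repetition has $\mathrm{err}(h)\le\eta+2\epsilon$. If $\mathrm{dist}>2\eta+7\epsilon$ and the conclusion of Lemma 1 holds, that repetition has gain greater than $2\epsilon$. The total failure probability is at most $3e^{-\lambda}$. ∎

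**The number of days must depend on $d$.** The thresholds $f_\theta(x)=\mathbf 1[x\le\theta]$ on $d$-bit integers are learnable from $O(1/\eta)$ examples. Let $n\le d$, and let $x_i$ have binary expansion $o_1\cdots o_{i-1}10\cdots0$. Under $f_\theta$, the outcomes are the first $n$ bits of $\theta$.

For uniform $\theta$, the trajectory is therefore distributed exactly as under the constant law $1/2$. So if a test has completeness error $\alpha$ for all Natures and is $(\beta,\delta)$-strongly sound for thresholds with $\delta<1/2$, then $\alpha+\beta\ge1$.

## 4. IMPOSSIBILITY OF STRONG SOUNDNESS FOR UNLEARNABLE LAWS

We now show that a test with much weaker guarantees already yields a learner.

**Theorem 5.** *Let $n\ge2/\epsilon^2$, and let $T$ be an $n$-day test running in time $\tau$. Suppose $T$ has completeness error $1/3$ for coin Natures. Suppose also that, against constant forecasters, it is $(1/3,\delta)$-strongly sound for the i.i.d. Natures that obey a law in $\mathcal F$. Then $\mathcal F$ has a $(\mathrm{poly}(n),\,\delta+2\epsilon)$-learner running in time $\mathrm{poly}(n,d,\tau)$.*

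Let $K$ be the power of two in $[8n,16n)$. Put $\Gamma=\{0,1/K,\dots,1\}$ and $\gamma=\epsilon/(K^2(K+1))$. Fix $f\in\mathcal F$ and a distribution $D$.

The learner maintains a circuit $h$ with values in $\Gamma$. Its *loss* is $\mathbb E(h(x)-y)^2$, which differs from $\mathbb E(h-f)^2$ by a constant independent of $h$. Let $D_c$ denote $D$ conditioned on $h(x)=c$.

**Generating a candidate at level $c\in\Gamma$.**

1. Choose $j\in[n]$ uniformly, and fix random coins for $T$.
2. Prepare a record in which every forecast is $c$ and day $j$ is left blank. Draw the other states independently from $D_c$. Use true labels before day $j$, and independent $\mathrm{Ber}(c)$ labels after it.
3. Let $\rho(x,y)\in\{0,1\}$ indicate that $T$ rejects when day $j$ is filled with $(x,y)$. Put $a(x)=\rho(x,1)-\rho(x,0)$.
4. Output $h'=h+\mathbf 1[h=c]\,a/K$, clipped to $[0,1]$.

The candidate again has values in $\Gamma$. It is computed with one copy of $h$ and two copies of $T$.

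**Lemma 4.** *If $\mathbb E_D|h-f|>\delta+2\epsilon$, there is a level $c$ of mass at least $\epsilon/(K+1)$ at which a candidate reduces the loss by at least $\gamma$ with probability at least $1/(8n)$.*

*Proof.* The levels of smaller mass contribute at most $\epsilon$ to the error. So some level $c$ of the stated mass has $\mathbb E_{D_c}|f-c|>\delta+\epsilon$.

Consider the experiment with independent states from $D_c$ and constant forecast $c$. Let $\pi_j$ be the rejection probability when the first $j$ outcomes follow $f$ and the rest follow $\mathrm{Ber}(c)$.

Completeness gives $\pi_0\le1/3$. When $j=n$, Hoeffding's inequality gives $\mathrm{dist}>\delta$ except with probability $e^{-4}$. So strong soundness gives $\pi_n\ge2/3-e^{-4}$. Consequently
$$\mathbb E_a\,\mathbb E_{D_c}[a(x)(f(x)-c)]=\frac1n\sum_{j=1}^n(\pi_j-\pi_{j-1})\ge\frac1{4n}.$$

The inner expectation is at most 1. It is therefore at least $1/(8n)\ge1/K$ with probability at least $1/(8n)$. For such an $a$,
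$$\mathbb E_{D_c}\big[(c-f)^2-(c+a/K-f)^2\big]\ \ge\ \frac2{K^2}-\frac1{K^2}=\frac1{K^2}.$$
Clipping cannot increase the error. Multiplying by the mass of the level proves the lemma. ∎

*Proof of Theorem 5.* Start with $h=0$. In each round, make $\mathrm{poly}(n)$ attempts to generate a candidate at each level. Obtain examples from $D_c$ by rejection sampling, and abandon an attempt after $\mathrm{poly}(n)$ draws.

Using fresh examples, estimate the losses of $h$ and of all candidates to within $\gamma/8$. Move to a candidate whose estimated improvement is at least $\gamma/2$. Output $h$ if there is none, or after $\lceil4/\gamma\rceil+1$ rounds.

Since $1/\gamma\le\mathrm{poly}(n)$, the polynomials can be chosen so that two things hold in all rounds with probability at least $9/10$. All the estimates are accurate, and whenever Lemma 4 applies, a candidate with improvement at least $\gamma$ is generated.

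Then each move reduces the loss by at least $\gamma/4$, so there are at most $4/\gamma$ moves. The learner therefore stops because it finds no improvement, which implies $\mathbb E_D|h-f|\le\delta+2\epsilon$. The circuit grows by an additive $\mathrm{poly}(n,d,\tau)$ in each move, which gives the time bound. ∎

The proof also covers tests that exchange messages with the forecaster, provided the honest forecaster for a coin Nature is efficient and needs only $c$. In that case, let $T$ simulate both parties. Strong soundness is then needed only against that efficient forecaster.

We can now state Theorem 1 formally.

**Theorem 6.** *For every family $\{\mathcal F_d\}$ of classes of laws, the following are equivalent.*

1. *There is a probabilistic polynomial-time test that, given $d$ and $\delta$, satisfies the completeness and soundness hypotheses of Theorem 5 for $\mathcal F_d$, for all $n\ge\mathrm{poly}(d,1/\delta)$.*
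2. *$\{\mathcal F_d\}$ is efficiently learnable.*
3. *There is a probabilistic polynomial-time test that, given $d,\delta,\lambda$, and for all $n\ge\mathrm{poly}(d,1/\delta,\lambda)$, has completeness error $e^{-\lambda}$ for all Natures and is $(e^{-\lambda},\delta)$-strongly sound for all Natures that obey a law in $\mathcal F_d$.*

*Proof.* For $1\Rightarrow2$, apply Theorem 5 with $\delta=\epsilon=\eta/3$. For $2\Rightarrow3$, apply Theorem 4 with $\eta=\epsilon=\delta/9$ and with $\lambda+2$ in place of $\lambda$. For $3\Rightarrow1$, take $\lambda=2$. ∎

## 5. A UNIVERSAL ACCURATE FORECASTER FROM A STRONGLY SOUND TEST

In this section $d=0$, and tests and forecasters are circuits. The size of a forecaster is the total size of its circuits for the $n$ days.

**Definition 6 (Machines).** *An $s$-machine consists of an initial memory in $\{0,1\}^s$ and a circuit with at most $s$ gates. Each day, the circuit maps the memory and $s$ fresh random bits to a new memory and an outcome. Only the outcome is published. The machine is* deterministic *if it ignores the random bits.*

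There are $2^{O(s\log s)}$ such machines. A deterministic one is an efficient Nature in the simple model of [CLP13], with $O(s\log s)$ bits of advice.

**Theorem 7.** *The following are equivalent.*

1. *For every $s$, there is a test of size $\mathrm{poly}(s)$, on $\mathrm{poly}(s)$ days, that accepts the constant forecast $1/2$ with probability at least $2/3$ on fair coins and at most $1/3$ on every deterministic $s$-machine.*
2. *For all $s,\delta,\lambda$ and all $n\ge\mathrm{poly}(s,1/\delta,\lambda)$, there is a forecaster of size $\mathrm{poly}(n)$ with $\Pr[\mathrm{dist}>\delta]\le e^{-\lambda}$ on every $s$-machine.*
3. *For all $s,\delta,\lambda$ and all $n\ge\mathrm{poly}(s,1/\delta,\lambda)$, there is a test of size $\mathrm{poly}(n)$ that has completeness error $e^{-\lambda}$ for all Natures and is $(e^{-\lambda},\delta)$-strongly sound for $s$-machines.*

The main step is the following reduction.

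**Theorem 8.** *For $s,n\ge2$ and $\epsilon\in(0,1)$, let $B=\lceil8(s+3)/\epsilon^2\rceil$. There is $s'=\mathrm{poly}(s,1/\epsilon,\log n)$ for which the following holds.*

*Suppose a probabilistic circuit $A$ of size $S$ accepts a uniform $n$-bit string with probability at least $2/3$, and accepts the first $n$ outcomes of each deterministic $s'$-machine with probability at most $1/3$. Then there is a deterministic forecaster for $nB$ days, of size $\mathrm{poly}(S,n,s,1/\epsilon)$, with $\mathbb E[\mathrm{dist}]\le\epsilon$ on every $s$-machine.*

### 5.1 Preliminaries on Entropy

The first tool combines the leftover hash lemma [HILL99] with the concentration of conditional entropy under independent repetition [HR11].

**Lemma 5 ([HILL99, HR11]).** *There is a constant $c_0>0$ such that the following holds. Let $(X^t,Y^t)$ be $t$ independent copies of a finitely supported pair $(X,Y)$ with $Y\in\{0,1\}^u$, and let $\alpha\in(0,1]$. Let $g$ be an independent uniformly random linear map over $\mathbb F_2$ from $tu$ bits to*
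$$\ell=\max\{0,\lfloor t(H(Y|X)-\alpha)\rfloor\}$$
*bits. Then $(g,X^t,g(Y^t))$ is within statistical distance $4\cdot2^{-c_0t\alpha^2/u^2}$ of $(g,X^t,U_\ell)$, where $U_\ell$ is uniform and independent.*

The second tool is a form of the duality between prediction and pseudoentropy due to Vadhan and Zheng [VZ12]. We prove the version we need. Let $H_2$ be the binary entropy function, and let $\sigma(w)=2^w/(1+2^w)$. The *log loss* of a predictor is the expectation of $-\log$ of the probability it assigns to the realized bit.

**Lemma 6.** *Let $X$ have finite support, let $Y$ be a bit, and let $\kappa>0$. Let $\mathcal A$ be a nonempty finite family of functions of $X$ with values in $[-1,1]$, closed under negation. There are a function $\tilde q$ with values in $[0,1]$ and a function $w\in\kappa^{-1}\mathrm{conv}(\mathcal A)$ such that:*

- *$|\mathbb E[a(X)(Y-\tilde q(X))]|\le\kappa$ for all $a\in\mathcal A$;*
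- *the log loss of $\sigma(w(X))$ as a predictor of $Y$ is at most $\mathbb E[H_2(\tilde q(X))]$.*

*Proof.* The function
$$\Phi(\tilde q,w)=\mathbb E\big[H_2(\tilde q(X))+w(X)(\tilde q(X)-Y)\big]$$
is continuous, concave in $\tilde q$ and affine in $w$, on compact convex domains. So it has a saddle point $(\tilde q,w)$.

Maximizing pointwise over the first argument gives $\mathbb E[\log(1+2^w)-Yw]$, which is the log loss of $\sigma(w)$. Minimizing over the second gives
$$\mathbb E[H_2(\tilde q)]-\kappa^{-1}\max_{a\in\mathcal A}|\mathbb E[a\,(Y-\tilde q)]|.$$
At the saddle point these values are equal. Both conclusions follow, because log loss is nonnegative and $H_2\le1$. ∎

### 5.2 Proof of Theorem 8

**Parameters.** Put $\Lambda=\lceil2sB\log n\rceil$ and $\alpha=1/(B+1)$. Choose $t=\mathrm{poly}(s,1/\epsilon,\log n)$, with $t\ge B+1$, so that
$$\nu:=4\cdot2^{-c_0t\alpha^2/(sB)^2}\le\frac1{8\Lambda n(B+1)}.$$
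Put $\kappa=1/(8\Lambda nBt)$.

Let $Q=\mathrm{poly}(n,s,1/\epsilon)$ be large enough for the two simulations indicated below. Their cost depends only on $n,s,B,t$ and $\Lambda$. Encode histories of fewer than $nB$ outcomes by $nB$ bits. Let $\mathcal A$ consist of the functions $\pm(C(\cdot,1)-C(\cdot,0))$, where $C$ is a Boolean circuit of size at most $S+2Q$ that reads a history and one more bit.

**Claim 1.** *For every distribution $\pi$ on $s$-machines, some deterministic forecaster for $nB$ days has $\mathbb E[\mathrm{dist}]\le\epsilon/2$ on a machine drawn from $\pi$. Its size is at most a fixed $\mathrm{poly}(S,n,s,1/\epsilon)$.*

The claim implies the theorem, as follows. By the minimax theorem, some distribution on forecasters of this size has expected distance at most $\epsilon/2$ on every machine. As in [LY94], draw $O(s\log s/\epsilon^2)$ forecasters from it. By Hoeffding's inequality and a union bound, some such list has mean expected distance at most $\epsilon$ on every machine. By convexity, averaging its forecasts does at least as well.

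We now fix $\pi$ and prove Claim 1.

**A forecaster or an entropy surplus.** Draw a machine $N$ from $\pi$ and run it for $n$ blocks of $B$ days. Choose a block uniformly at random, and define:

- $Y=(Y_1,\dots,Y_B)$, its outcomes;
- $R$, its $sB$ random bits;
- $Z$ and $Z'$, the memory at its start and at its end;
- $X_j$, the entire history of outcomes before its $j$th day;
- $W=(N,Z,Y,Z')$.

Let $e_j=H(Y_j\mid N,X_j)$. The bits $R$ are uniform given $(N,Z)$, and together with $(N,Z)$ they determine $(Y,Z')$. Hence
$$H(R\mid W)=sB-H(Y,Z'\mid N,Z)\ge sB-s-H(Y\mid N,Z).$$
Given $(N,Z)$, the block $Y$ is independent of $X_1$. So $H(Y\mid N,Z)\le H(Y\mid N,X_1)=\sum_je_j$. Writing $\tilde e_0=H(R\mid W)$, we obtain
$$\tilde e_0\ \ge\ sB-s-\sum_{j=1}^Be_j.\tag{2}$$

Apply Lemma 6 to each $(X_j,Y_j)$ to get $\tilde q_j$ and $w_j$. Put $\tilde e_j=\mathbb E[H_2(\tilde q_j(X_j))]$ and
$$\Delta_j=\mathbb E\big|\sigma(w_j(X_j))-\Pr[Y_j=1\mid N,X_j]\big|.$$
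The log loss of $\sigma(w_j)$ is $e_j$ plus an expected Kullback–Leibler divergence. So Pinsker's and Jensen's inequalities give $\tilde e_j\ge e_j+2\Delta_j^2$.

Suppose first that $\frac1B\sum_j\Delta_j\le\epsilon/4$. The forecaster that uses $\sigma(w_j)$ on the $j$th day of each block then has expected distance at most $\epsilon/4$.

To make it small, sample $O(nB/(\kappa\epsilon)^2)$ members of $\mathcal A$ from the convex combination defining $w_j$. By Hoeffding's inequality and a union bound, some such sample approximates $w_j$ to within $\epsilon/8$ on every history. The function $\sigma$ is 1-Lipschitz, and can be evaluated on the resulting sum to within $\epsilon/8$ by a table of polynomial size. This proves Claim 1 in this case.

Otherwise, $\sum_j2\Delta_j^2\ge B\epsilon^2/8\ge s+3$. Together with (2), this gives
$$\sum_{j=0}^B\tilde e_j\ \ge\ sB+3.\tag{3}$$
We show that (3) contradicts the hypothesis on $A$.

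**A device that lengthens a stream.** The device has $t$ independent *tracks*. Each track holds two independent machines drawn from $\pi$ and a uniform offset $J\in[n]$. Over $n$ steps, it runs blocks $J,\dots,n$ of its first machine and then blocks $1,\dots,J-1$ of its second. The random offset, an idea from [HRV13], ensures that at each fixed step the track is running a uniformly random block of a machine drawn from $\pi$.

The *key* of the device consists of:

- the machines and offsets;
- for each track, the memory of its first machine at the start of block $J$, sampled by running that machine;
- random linear maps $g_0,\dots,g_B$, where $g_j$ has output length $\ell_j=\max\{0,\lfloor t(\tilde e_j-\alpha)\rfloor\}$.

In one step, the device reads $\ell_{\rm in}=tsB$ bits and uses them as the random bits for one block on each track. With superscripts denoting tracks, it outputs the pieces
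$$g_1(Y_1^{(1)},\dots,Y_1^{(t)}),\ \ \dots,\ \ g_B(Y_B^{(1)},\dots,Y_B^{(t)}),\ \ g_0(R^{(1)},\dots,R^{(t)}).$$
By (3), their total length is at least $t(sB+2)-(B+1)\ge t(sB+1)$. We truncate the output of each step to $\ell_{\rm out}=t(sB+1)$ bits.

**Claim 2.** *With a random key and uniform input, no circuit of size $S+Q$ distinguishes the output of the $n$ steps from uniform with advantage greater than $1/(4\Lambda)$.*

*Proof.* We may ignore the truncation. We may also imagine that complete runs of both machines on every track are sampled in advance.

First consider the $g_0$ pieces. Condition on all machines, offsets, outcomes and memories at block boundaries, and on $g_1,\dots,g_B$. This fixes all the other pieces. Under this conditioning, the random bits of different blocks are independent, and each block's bits are distributed as $R$ given that block's value of $W$.

So for fixed $g_0$, the distance of the $n$ pieces from uniform is at most the sum of their individual distances. At any one step, the tracks supply $t$ independent copies of $(W,R)$. By Lemma 5, each individual distance has expectation at most $\nu$. Replacing all the $g_0$ pieces by fresh uniform bits therefore costs at most $n\nu$.

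Order the remaining $nB$ pieces by time. Consider the hybrids in which an initial segment of these pieces is real and the rest are uniform. Two neighboring hybrids differ in one piece, say the $g_j$ piece of a given step.

On track $k$, let $X^{(k)}$ be the full history of the machine currently running, and let $y^{(k)}$ be its next outcome. Let $O^{(k)}$ be the complete outcome sequence of the track's other machine. Then $(X^{(k)},y^{(k)})$ is distributed as $(X_j,Y_j)$ and is independent of $O^{(k)}$. Since the step is fixed, the length of $X^{(k)}$ determines the offset. So $X^{(k)}$ and $O^{(k)}$ determine all earlier outcomes on the track.

One track at a time, replace $y^{(k)}$ by a bit drawn from $\mathrm{Ber}(\tilde q_j(X^{(k)}))$. To bound the cost of one replacement, fix the linear maps, the other tracks, $O^{(k)}$, all uniform pieces and the distinguisher's coins.

The distinguisher's answer is now a circuit $C(X^{(k)},y^{(k)})$ of size at most $S+2Q$. Here the additional $Q$ pays for recomputing the real pieces. The replacement changes the expectation of this answer by
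$$\big|\mathbb E\big[(C(X_j,1)-C(X_j,0))(Y_j-\tilde q_j(X_j))\big]\big|\le\kappa.$$

After all $t$ replacements, each bit has conditional entropy $\tilde e_j$ given its history. By Lemma 5, the piece is then $\nu$-close to uniform jointly with $g_j$ and all the $X^{(k)}$. The earlier pieces depend only on these variables and on independent data. So neighboring hybrids differ by at most $t\kappa+\nu$.

The total advantage is at most $n(B+1)\nu+nBt\kappa\le1/(4\Lambda)$. ∎

**The cascade.** Take $\Lambda$ devices with independent keys. Give the first a uniform seed of length $2sB\,\ell_{\rm out}$, and give each later device the output of the one before it. Each device performs as many full steps as its input permits, up to $n$.

Suppose a device has input length $v\ge2sB\,\ell_{\rm out}$ and performs fewer than $n$ steps. Its output length is then at least
$$v\Big(1+\frac1{sB}\Big)-\ell_{\rm out}\ \ge\ v\Big(1+\frac1{2sB}\Big).$$
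If some device performs $n$ steps, so do all later ones. Since $(1+1/(2sB))^\Lambda\ge n$, the last device outputs at least $n$ bits in either case. Keep the first $n$.

In the $i$th hybrid, replace the output of device $i$ by uniform bits, where device 0 is the seed. To compare hybrids $i-1$ and $i$, fix the keys of the devices after $i$. Simulating them costs size at most $Q$, so Claim 2 applies. Summing over the devices, $A$ distinguishes the final $n$ bits from uniform with advantage at most $1/4$.

**The cascade is a small deterministic machine.** Fix the keys and the seed, and evaluate the cascade on demand. Each device stores the memories of its tracks, counters of $O(\log n)$ bits, and a buffer of unread output. It performs a step only when its buffer cannot meet the current request.

A request is for one bit at the last device, and for $\ell_{\rm in}$ bits elsewhere. Since $\ell_{\rm out}\ge\ell_{\rm in}$, one step always meets it. So each device performs at most one step per day, and its buffer holds fewer than $\ell_{\rm in}+\ell_{\rm out}$ bits.

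With the keys hard-wired, the memory and the daily circuit have size $\mathrm{poly}(\Lambda,t,B,s,\log n)$. We take this bound as $s'$.

The final stream is thus a mixture of outputs of deterministic $s'$-machines. By hypothesis, $A$ distinguishes it from uniform with advantage at least $1/3$, a contradiction. This proves Claim 1 and Theorem 8. ∎

### 5.3 Proof of Theorem 7

**From 1 to 2.** Let $n_0(\cdot)$ be the number of days in statement 1, and put $\epsilon=\delta/3$. Since $\log n_0(s^*)=O(\log s^*)$, some $s^*=\mathrm{poly}(s,1/\epsilon)$ is at least the $s'$ of Theorem 8 for $n_0(s^*)$ days. Hard-wire the forecasts $1/2$ into the test for $s^*$. Theorem 8 gives a forecaster of size $\mathrm{poly}(s,1/\epsilon)$ for $n_1=Bn_0(s^*)$ days. Restart it every $n_1$ days, and call these periods *epochs*.

Given the past and the hidden memory at the start of an epoch, Nature is again an $s$-machine. Let $\hat q_i$ be the probability that $o_i=1$ given that memory and $o_{<i}$. The average of $|p_i-\hat q_i|$ over the epoch then has conditional expectation at most $\epsilon$.

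Now $q_i=\mathbb E[\hat q_i\mid o_{<i}]$, and $p_i$ is a function of $o_{<i}$. By Jensen's inequality, the average of $|p_i-q_i|$ over the epoch has expectation at most $\epsilon$, given the outcomes of earlier epochs.

Suppose there are at least $\lambda/\epsilon^2$ full epochs. By Azuma's inequality, their mean distance is at most $2\epsilon$ except with probability $e^{-\lambda}$. A final partial epoch adds at most $\epsilon$.

**From 2 to 3.** Put $\epsilon=\delta/5$. Let $h$ be the forecaster of statement 2, with accuracy $\epsilon$ and failure probability $e^{-\lambda}/2$. The test runs $h$ on the outcomes and rejects if $\mathrm{gain}(h)>2\epsilon$.

Take $n$ large enough that $2e^{-2\epsilon^2n}\le e^{-\lambda}/2$ and $1/n\le\epsilon$. Apply Lemma 1, conditioning on any coins of $h$. Outside the failure event of that lemma, forecasts with $\mathrm{dist}\le\epsilon$ are accepted, whatever Nature is. Outside the same event, acceptance implies $\mathrm{dist}\le2\,\mathrm{err}(h)+3\epsilon$. On an $s$-machine this bound is at most $\delta$, except with probability $e^{-\lambda}/2$.

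**From 3 to 1.** Take $\delta=1/4$ and $\lambda=2$. The forecast $1/2$ is canonical for fair coins, and has $\mathrm{dist}=1/2$ on every deterministic machine. ∎

The proof of Theorem 8 uses samples from $\pi$ as advice. We do not know whether Theorem 7 holds for uniform tests and forecasters.

## 6. FEASIBILITY OF SOUNDNESS TOGETHER WITH STRONG SOUNDNESS

We now formalize Theorem 3. Following Blum [Blu94], we use states that reveal all earlier outcomes while hiding the next one.

**Theorem 9.** *Assume there are one-way functions secure against polynomial-size circuits, and fix $\delta\in(0,1/4]$. There are a class $\mathcal N$ of polynomial-time Natures with public state and $\lceil\sqrt n\rceil$ bits of advice, and a probabilistic polynomial-time test, such that the test:*

- *has negligible completeness error for all Natures;*
- *is $(\mathrm{negl}(n),\delta)$-strongly sound for $\mathcal N$;*
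- *is computationally sound for $\mathcal N$.*

*Proof.* Let $\ell=\lceil\sqrt n\rceil$, and let $G:\{0,1\}^\ell\to\{0,1\}^{\ell+1}$ be a pseudorandom generator [HILL99]. From advice $k=k_n$, define $(k_{i-1},b_i)=G(k_i)$ for $i=n,\dots,1$.

On day $i$, the Nature $N_k$ publishes the state $(i,k_{i-1})$ and then the outcome $b_i$. It obeys the law $f_k$ that equals $b_i$ at $(i,k_{i-1})$, for each $i$, and equals 0 elsewhere. Its canonical forecaster is efficient. Let $\mathcal N=\{N_k\}$.

**Completeness and strong soundness.** The learner takes the positive example with the largest index $i$. Its state determines $f_k$ at all indices up to $i$. The learner outputs that function and predicts 0 at larger indices. If there is no positive example, it predicts 0 everywhere.

Its error is the mass of the positive points with index above $i$. This exceeds $\eta$ only if the sample misses the shortest final segment of positive points with mass above $\eta$. That has probability at most $(1-\eta)^m$, so $m=\lceil3/\eta\rceil$ suffices.

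Apply Theorem 4 with $\eta=\epsilon=\delta/9$ and $\lambda=\ell$. Its condition holds for large $n$, since $M$ is constant and $d=O(\sqrt n)$. This gives the first two properties.

**Computational soundness.** Fix an efficient forecaster and choose $k$ uniformly. Put $\xi_i=|p_i-b_i|-1/2$, and define
$$V_i=\min\Big\{1,\ \exp\Big(-\frac n4-\sum_{j\le i}\xi_j+\frac{n-i}8\Big)\Big\}.$$
The forecaster's view before outcome $i$ is efficiently computable from $k_{i-1}$ and its coins. By a hybrid argument, $(k_{i-1},b_i)$ is indistinguishable from $k_{i-1}$ followed by a fresh uniform bit.

With a fresh bit in place of $b_i$, the variable $\xi_i$ has conditional mean zero and lies in $[-1/2,1/2]$. Hoeffding's lemma and the concavity of $\min\{1,\cdot\}$ then bound the conditional expectation of $V_i$ by $V_{i-1}$.

Since $V_i$ lies in $[0,1]$ and is efficiently computable to negligible error, the real experiment satisfies $\mathbb E[V_i]\le\mathbb E[V_{i-1}]+\mathrm{negl}(n)$, uniformly in $i$. Also $V_0=e^{-n/8}$, and $V_n=1$ whenever $\mathrm{dist}\le1/4$. So that event has negligible probability.

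By strong soundness, the forecaster passes with negligible probability for random $k$. Markov's inequality gives computational soundness. ∎
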